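# The Horizon Factor in Joint KL: A Sharp Tradeoff Between Training and Test-Time Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ sequences of length $H$, log-loss training over a shared class $\Pi$ of autoregressive policies has estimation error of order $H\log|\Pi|/n$ in joint Kullback–Leibler (KL) divergence. A mixture over the entire class has error $\log|\Pi|/n$, but it must run every model in $\Pi$. We determine what is achievable between these extremes. Suppose a learner fits $K_0$ models during training and pauses $R$ times while reading a test sequence, fitting $K_r$ more models at the $r$-th pause. For bounded per-token log-ratios and $n\ge\log|\Pi|\ge H$, we prove that the minimax excess joint KL is

$$
\Theta\left(\Big(1+\frac{H}{\sum_{r=0}^{R}\log K_r}\Big)\frac{\log|\Pi|}{n}\right).
$$

Thus one test-time update is worth as much as doubling the training budget. The upper bound uses tempered posterior samples and has approximation factor exactly one under arbitrary misspecification. The lower bound holds for well-specified data, whatever objectives are used to fit the models and however their predictions are combined. We also show that test-time empirical risk minimization gains only a logarithmic factor. Finally, if one-way functions exist, a factor $H^{1-\varepsilon}$ is unavoidable for all polynomial-size predictors, even with unlimited training time.

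## 1 Introduction

An autoregressive policy $\pi$ assigns to a sequence $S=(u_1,\dots,u_H)$ the probability $P^\pi(S)=\prod_h\pi(u_h\mid u_{<h})$. Up to an additive constant, its population log-loss under a data-generating policy $\pi^\star$ is the joint KL divergence. Given $n$ independent trajectories and a class $\Pi$ that need not contain $\pi^\star$, we seek guarantees of the form

$$
\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le
\underbrace{C_{\rm apx}\min_{\pi\in\Pi}\mathrm{KL}(P^{\pi^\star}\|P^{\pi})}_{\text{approximation error}}
+\underbrace{C_{\rm est}\frac{\log|\Pi|}{n}}_{\text{estimation error}} .
$$

If $C_{\rm est}=O(1)$, the estimation error per token falls with the number $nH$ of training tokens. If $C_{\rm est}\asymp H$, it falls only with the number of training sequences.

Xu, Yuan and Zhan (2026) asked which horizon dependencies in such bounds are intrinsic. They showed that empirical risk minimization (ERM) has a horizon-free $C_{\rm apx}$ and $C_{\rm est}=O(H)$. For shared classes this reverses the situation under squared Hellinger distance (Foster et al., 2024; Rohatgi et al., 2025). They interpret the factor $H$ as an information-theoretic barrier.

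A factor $H$ is indeed necessary for learners that must output a member of $\Pi$ (Chen et al., 2025), but it is not necessary in general. The Fano construction of Xu et al. uses a product class $\Pi=\Pi_0^H$ and yields $H\log|\Pi_0|/n$, which equals $\log|\Pi|/n$. The progressive mixture rule (Barron, 1987; Yang and Barron, 1999; Catoni, 2004), applied to whole trajectories, attains $C_{\rm apx}=C_{\rm est}=1$ for every finite class. Compton et al. (2026) give the optimal high-probability counterpart for well-specified data.

The progressive mixture runs all $|\Pi|$ models and reweights them after each test token. Practical predictors have two limited versions of this ability. They can use an ensemble, and they can update their parameters on the test prefix (Krause et al., 2018). This leads to our question: *how much computation is needed to remove the horizon from joint KL, and when must it be spent?*

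A second line of work studies online learning with optimization oracles (Hazan and Koren, 2016; Attias et al., 2025, 2026). It shows that such oracles can be much weaker than full knowledge of the class. These results bound mistakes or regret on a single adversarial sequence. They have no training sample and do not determine how training and test-time computation trade off. Table 1 summarizes our answer.

| Resources | $C_{\rm est}$ | Source |
|---|---|---|
| One ERM solution | $O(H)$ | Xu et al. (2026) |
| Mixture over all of $\Pi$ | $\Theta(1)$ | classical |
| $K$ models fitted during training | $\Theta(H/\log K)$ | this paper |
| The same, plus $R$ test-time updates of two samples each | $\Theta(H/(R+\log K))$ | this paper |
| $Q$ trained models, plus test-time ERM on $Q\ge H$ prefixes | $\Theta(H/\log Q)$ | this paper |

*Table 1. Horizon dependence for bounded per-token log-ratios and $n\ge\log|\Pi|$. Each denominator is at most a small constant times $\min\{H,\log|\Pi|\}$.*

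### 1.1 Main Results and Takeaways

Write $\Gamma=\sum_{r=0}^R\log K_r$. Complete proofs are in the appendices.

- **An exact oracle inequality at every budget.** A posterior-sampling predictor attains $C_{\rm apx}=1$ and $C_{\rm est}=O(1+H/\Gamma)$ (Theorem 3.1). Its budget need not grow with $n$ or $|\Pi|$.
- **A matching lower bound.** No learner with the same budget does better, even if it chooses its objectives and update times adaptively (Theorem 4.1). In the range of that theorem, the bounds match up to absolute constants in all parameters.
- **A separation between sampling and ERM.** Two posterior samples per test token remove the horizon. Polynomially many test-time ERM problems of polynomial size improve the rate by at most a logarithm (Theorem 4.3).
- **Persistence of the barrier.** Related lower bounds hold when the test-time budget is an average (Theorem 4.4), and when the class is known but the predictor has bounded size (Theorems 5.1 and 5.2).

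**Effective sample size.** For $\Gamma\le H$, the minimax excess loss per token is of order $\log|\Pi|/(n\Gamma)$. In the worst case, a training sequence is therefore worth $\Gamma$ tokens, however long it is.

## 2 Problem Setting

Tokens lie in a finite alphabet. A policy maps each prefix $s$ to a next-token distribution $\pi(\cdot\mid s)$. We write $P^\pi(s)$ for the probability of a prefix and $P^\pi(y\mid s)$ for that of a continuation $y$. The class $\Pi=(\pi_\theta)_{\theta\in\Theta}$ is a finite indexed family, and $|\Pi|=|\Theta|$. One index governs all steps, as in the fully shared regime of Xu et al. The training trajectories $S_1,\dots,S_n$ are i.i.d. from $P^{\pi^\star}$. Logarithms are natural.

**Assumption 1 (Bounded log-ratios within the class).** For all $\pi,\pi'\in\Pi$, prefixes $s$ and tokens $u$, we have $\pi(u\mid s)\le e^G\pi'(u\mid s)$.

This places no restriction on $\pi^\star$. It holds for softmax policies with logits in $[-G/4,G/4]$. It also follows from a two-sided bound $G/2$ on $\log(\pi^\star/\pi)$.

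**Calls.** The learner knows $\Theta$, the alphabet, $H$ and $G$. It obtains policies through *calls*. In a call it submits any real-valued objective $F(\theta,\pi)$ and receives one pair $(\theta,\pi_\theta)$.

- A *maximization call* returns a maximizer of $F(\theta,\pi_\theta)$. Ties go to the first index in a fixed order on $\Theta$, which is part of the instance.
- A *sampling call* returns $\theta$ with probability proportional to $e^{F(\theta,\pi_\theta)}$.

Calls include regularized ERM with any loss, posterior sampling at any temperature, and loading a specified parameter value. Returned policies may be kept and evaluated anywhere for free. The learner also keeps the training data, and all other computation is free.

**Budgets.** A budget is a list $(K_0,\dots,K_R)$ of integers $K_r\ge2$. Round $0$ is training: the learner sees $S_{1:n}$ and makes at most $K_0$ calls. It then reads a test sequence and announces a distribution $q_h$ before seeing each token $u_h$. At most $R$ times, at positions of its choice, it pauses for another round. Round $r$ has at most $K_r$ calls. All choices may be adaptive, including those within a round. We set

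$$
\Gamma=\sum_{r=0}^R\log K_r .
$$

**Risk.** Once the training data and all random choices are fixed, the map $u_{<h}\mapsto q_h$ is a policy $\hat\pi$. Its excess risk is

$$
\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})-\min_{\pi\in\Pi}\mathrm{KL}(P^{\pi^\star}\|P^\pi),
$$

where the expectation covers the data and those choices. We assume the minimum is finite. Let $\mathcal E$ be the minimax excess risk at a given budget, over all alphabets, all $\pi^\star$, and all classes of size at most $M$ that satisfy Assumption 1. The letters $c,C$ denote positive absolute constants.

## 3 Upper Bounds Under a Computational Budget

### 3.1 An Exact Oracle Inequality from Posterior Samples

**The predictor.** Divide the $H$ positions into consecutive blocks of lengths $L_r=\lceil H\log K_r/\Gamma\rceil$, for $r=0,1,\dots$, truncating at position $H$. Fix a prior $\rho_0$ and set

$$
\frac1\eta=4+12G+\frac{8HG}{\Gamma}.
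$$

Draw $t$ uniformly from $\{0,\dots,n\}$. At the start of block $r$, with test prefix $s$, draw $\pi^1,\dots,\pi^{K_r}$ independently from

$$
\rho_{t,s}(d\pi)\ \propto\ \Big(P^\pi(s)\prod_{i\le t}P^\pi(S_i)\Big)^{\eta}\rho_0(d\pi).
$$

After reading a further string $y$ within the block, predict

$$
\hat\pi(u\mid sy)=\frac{\sum_kP^{\pi^k}(y\mid s)\,\pi^k(u\mid sy)}{\sum_kP^{\pi^k}(y\mid s)} .
\tag{1}
$$

The prefix is empty for block $0$, so those samples are drawn during training.

**Theorem 3.1 (Main upper bound).** *Under Assumption 1, for every $\pi^\star$ and every budget, this predictor with the uniform prior satisfies*

$$
\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le
\underbrace{\min_{\pi\in\Pi}\mathrm{KL}(P^{\pi^\star}\|P^\pi)}_{\text{approximation error}}
+\underbrace{\Big(4+12G+\frac{8HG}{\Gamma}\Big)\frac{\log|\Pi|}{n+1}}_{\text{estimation error}} .
$$

*Its excess risk is also at most $HG$. More generally, for any prior on a possibly infinite measurable class, and any fixed distribution $\rho$ on that class,*

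$$
\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le
\mathbb E_{\pi\sim\rho}\mathrm{KL}(P^{\pi^\star}\|P^\pi)+\frac{\mathrm{KL}(\rho\|\rho_0)}{\eta(n+1)} .
\tag{2}
$$

**Core proof ideas.** Treating (1) as a Monte Carlo approximation of the Bayes predictor leaves an error term that does not vanish as $n$ grows. The following inequality shows that tempering absorbs this error completely.

**Lemma 3.2 (Sampled mixtures).** *Let $Z$ take values in $[z_0,e^Bz_0]$, where $z_0>0$. Let $Z_1,\dots,Z_K$ be independent copies, with $K\ge2$. If $0<\eta\le\min\{1/4,\log K/(8B)\}$, then*

$$
\mathbb E\log\Big(\frac1K\sum_{k=1}^KZ_k\Big)\ \ge\ \frac1\eta\log\mathbb EZ^\eta .
$$

We apply the lemma to the probability of one block, with $B=GL_r$. The right-hand sides telescope over blocks and then over training trajectories.

**Comparison with earlier aggregation bounds.** The telescoping argument is classical, and its use for randomized predictors follows Audibert (2009). Audibert (2007) showed that mixtures of two models can already give fast rates with leading constant one. The two sides of Lemma 3.2 are the importance-weighted bound of Burda et al. (2016) and the Rényi bound of Li and Turner (2016). The new ingredient is their comparison at $\eta\asymp\log K/B$ with no remainder. Multi-sample PAC-Bayes bounds (Morningstar et al., 2022; McLatchie et al., 2026) address a different benchmark, the best mixture. For autoregressive linear models, Chen et al. (2025) analyze a test-time scheme with one gradient step per token.

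### 3.2 Parametric and Decomposable Classes

**Parametric classes.** Suppose $\theta\in[-1,1]^p$, Assumption 1 holds, and each $\log\pi_\theta(u\mid s)$ is $\Lambda$-Lipschitz in the sup norm. Take $\rho_0$ uniform. Take $\rho$ uniform on a subcube of side $2/(1+nH\Lambda)$ that contains the comparator. Then (2) bounds the excess risk by

$$
\Big(4+12G+\frac{8HG}\Gamma\Big)\frac{p\log(1+nH\Lambda)}{n+1}+\frac2n .
$$

No convexity or mixing condition is needed, so this covers neural sequence models with bounded logits.

**Decomposable classes.** Let $\Pi=\Pi_0^H$, with the uniform prior. The posterior law of the step-$h$ component does not depend on $u_{<h}$. Two samples drawn during training therefore give the same expected loss as two fresh samples per token. The excess risk is at most $(4+24G)\log|\Pi|/(n+1)$ without any test-time call. Test-time calls are needed only when early tokens carry information about the parameters used at later steps.

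## 4 Lower Bounds Under a Computational Budget

Throughout this section $G\ge\log3$ and $H\ge2$. An *instance* is a class of size at most $M$ that satisfies Assumption 1, together with some $\pi^\star\in\Pi$.

**Theorem 4.1 (Main lower bound).** *Suppose $\Gamma\le\min\{H,\log M\}/30$. For every $n\ge1$ and every learner with budget $(K_0,\dots,K_R)$, there is an instance on which*

$$
\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\ \ge\ c\,HG\min\Big\{1,\frac{\log M}{\Gamma n}\Big\}.
$$

**Corollary 4.2 (The minimax tradeoff).** *Under the conditions of Theorem 4.1,*

$$
\mathcal E\asymp HG\min\Big\{1,\frac{\log M}{\Gamma n}\Big\}
$$

*with absolute constants. If $G$ is fixed, then for every budget and all $n\ge\log M\ge\min\{H,30\Gamma\}$,*

$$
\mathcal E\asymp\Big(1+\frac H\Gamma\Big)\frac{\log M}{n}.
$$

In this range, a horizon-free rate is possible exactly when $\Gamma=\Omega(H)$. It takes $e^{\Theta(H)}$ calls during training alone, or $\Theta(H)$ calls spread along the test sequence.

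**Core proof ideas.** We use about $\log M/\Gamma$ prompts, each of probability about $1/n$. Most are absent from the training data, which is the missing-mass effect also used by Chen et al. (2025). After such a prompt, the true policy follows a random path down a binary tree of depth $\Theta(\Gamma)$ and emits a noisy copy of a random string at each node.

The learner can predict a node's string only if some returned policy passes through that node. A round of $K$ calls returns $K$ paths, none of which can depend on the future of the true path. It therefore covers $O(\log K)$ further levels in expectation. All rounds together cover $O(\Gamma)$ levels, which leaves a constant fraction of the sequence unpredictable.

**Sampling versus ERM.** Xu et al. obtain the same guarantee for ERM and for the Bayesian posterior. At test time the two behave very differently. An *ERM call* is a maximization call whose objective depends only on the conditionals of $\pi$ at a submitted list of prefixes. Synthetic prefixes, arbitrary losses and negative weights are allowed.

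**Theorem 4.3 (Test-time ERM).** *Let $Q\ge2$ and $C\log(QH)\le\min\{H,\log M\}$. Consider a learner that makes at most $Q$ arbitrary calls during training. At test time it may pause anywhere, but it makes only ERM calls, which list at most $Q$ prefixes in total. On some instance,*

$$
\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\ \ge\ c\,H\min\Big\{1,\frac{\log M}{n\log(QH)}\Big\}.
$$

For fixed $G$ and $Q\ge H$, Theorem 3.1 attains this rate with no test-time calls. Refitting by ERM after every token thus adds nothing to the worst-case rate of an ensemble. The construction makes each part of the sequence unlock the next. That idea goes back to Blum (1994), and nested hidden regions appear in the ERM lower bound of Attias et al. (2025).

**Average budgets and small classes.** In Theorem 4.1 the difficult prompts are rare, so one might hope to update only on those. The next theorem hides them among ordinary prompts. It also covers classes with $\log M\ll R$.

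**Theorem 4.4 (Average budgets).** *Let $R\ge1$, $Q\ge2$, $H\ge CR$ and $M\ge(Qn)^C$. Suppose a learner makes at most $Q$ calls over training and any one test sequence. Suppose also that, on every instance, its expected number of test-time rounds is at most $R$. On some instance,*

$$
\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\ \ge\ c\,\frac{HG}{R}\min\Big\{1,\frac{\log M}{n\log(Qn)}\Big\}.
$$

## 5 From Call Budgets to Predictors of Bounded Size

We now give the learner full knowledge of the class and unlimited training time. Only the size of the final predictor is restricted.

**Theorem 5.1 (Any architecture with $Q$ bits).** *Let $G\ge\log3$, let $H,Q\ge2$ be integers, and let $M\ge32Q$. Fix an alphabet with at least $16n+\log_2M+e^G$ tokens and any set $\mathcal V$ of at most $2^Q$ policies. There is a class $\Pi$ of size at most $M$, satisfying Assumption 1, such that every learner with outputs in $\mathcal V$ has*

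$$
\max_{\pi^\star\in\Pi}\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\ \ge\ c\,HG\min\Big\{1,\frac{\log M}{n\log Q}\Big\}.
$$

Each policy in this construction is specified by $O(HG\log M)$ bits. For larger $Q$, the bound therefore applies to architectures that represent the whole class exactly. Once $Q$ exceeds the square of this description length, an ensemble of $\lfloor\sqrt Q\rfloor$ policies fits in $Q$ bits. Theorem 3.1 then matches the bound as long as $\log Q\le H$.

The class above is chosen nonconstructively. A standard cryptographic assumption gives an explicit one.

**Theorem 5.2 (An explicit class with efficient ERM).** *Assume there are one-way functions secure against polynomial-size circuits, and fix $\varepsilon\in(0,1)$. There are a polynomially bounded horizon $H=H(\kappa)\ge\kappa$ and classes $\Pi=\Pi_{\kappa,d,n}$, with $G=\log3$ and $\log|\Pi|\asymp d\kappa$, that have the following properties.*

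1. *Conditionals can be evaluated in polynomial time. Exact log-loss ERM on any set of complete trajectories also takes polynomial time.*
2. *For every polynomial $p$, all large $\kappa$ and all $d,n\le p(\kappa)$, every learner that outputs a next-token prediction circuit of size at most $p(\kappa)$ has*

$$
\max_{\pi^\star\in\Pi}\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\ \ge\ c\min\Big\{H,\frac{H^{1-\varepsilon}\log|\Pi|}{n}\Big\}.
$$

The circuit may contain the training data, so this covers every polynomial-time form of test-time training. Cryptographic limits on evaluating distributions and on sampling them sequentially are known (Kearns et al., 1994; Arnon et al., 2026). Here the true policy itself has a small prediction circuit, and all of the loss is estimation error.

## 6 Conclusion

For shared autoregressive classes, the horizon factor in joint KL is determined by the computation available to the predictor. In the range of Corollary 4.2 it is of order $1+H/\sum_r\log K_r$. This explains why the ERM rate of Xu et al. is nearly optimal for ensembles of polynomial size, although the unrestricted minimax rate is horizon-free. A natural next step is to find conditions on neural classes under which a few gradient steps can replace a posterior sample.

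## A Proof of Theorem 3.1 (Main Upper Bound)

### A.1 Step 1: proof of Lemma 3.2

Put $\beta=4\eta\le1$ and $V=Z^\beta/\mathbb EZ^\beta$. Then $\mathbb EV=1$, and $V$ lies in an interval $[a,b]$ with $a\le1\le b$ and

$$
b/a=e^{4\eta B}\le\sqrt K\le3K/4 .
$$

Let $\sigma^2=\mathrm{Var}(V)$, and let $\bar V$ be the mean of $K$ independent copies of $V$. Define

$$
\psi(v)=v-1-\log v,\qquad \phi(v)=v-1-4(v^{1/4}-1).
$$

Since $\psi(v)=\int_1^v(x-1)x^{-1}dx$, we have $\psi(v)\le(v-1)^2/(2a)$ on $[a,b]$.

Next, $\phi'(x)=1-x^{-3/4}$. For $1\le x\le b$, the bound $x^{1/4}\le1+(x-1)/4$ gives $\phi'(x)\ge3(x-1)/(4b)$. For $x\le1$, convexity of $x^{-3/4}$ gives $-\phi'(x)\ge3(1-x)/4\ge3(1-x)/(4b)$. Integrating from $1$ shows that $\phi(v)\ge3(v-1)^2/(8b)$ on $[a,b]$. Therefore

$$
\mathbb E\log\bar V=-\mathbb E\psi(\bar V)\ge-\frac{\sigma^2}{2aK}\ge-\frac{3\sigma^2}{8b}\ge-\mathbb E\phi(V)=4(\mathbb EV^{1/4}-1)\ge4\log\mathbb EV^{1/4}.
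$$

Undoing the normalization gives $\mathbb E\log(K^{-1}\sum_kZ_k^\beta)\ge4\log\mathbb EZ^\eta$. By concavity, $K^{-1}\sum_kZ_k^\beta\le(K^{-1}\sum_kZ_k)^\beta$. Dividing by $\beta$ proves the lemma. $\square$

### A.2 Step 2: summing over blocks and trajectories

By Assumption 1, all policies in $\Pi$ have the same support. We may assume it contains the support of $P^{\pi^\star}$, since otherwise (2) is trivial. Define

$$
\Phi_t(s)=\int\Big(P^\pi(s)\prod_{i\le t}P^\pi(S_i)\Big)^\eta\rho_0(d\pi).
$$

Fix $t$, the training data and a test trajectory $S$. Suppose block $r$ has prefix $s$ and content $y$. The product of the predictions (1) over this block is $K_r^{-1}\sum_kP^{\pi^k}(y\mid s)$. As $\pi$ ranges over the class, $P^\pi(y\mid s)$ varies by a factor of at most $e^{GL_r}$. Moreover, $\eta\le1/4$ and

$$
\frac{8GL_r}{\log K_r}\le\frac{8HG}\Gamma+\frac{8G}{\log2}\le\frac1\eta .
$$

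Taking expectations over the sampled policies, Lemma 3.2 gives

$$
\mathbb E[-\log P^{\hat\pi}(y\mid s)]\le-\frac1\eta\log\mathbb E_{\pi\sim\rho_{t,s}}P^\pi(y\mid s)^\eta=\frac1\eta\log\frac{\Phi_t(s)}{\Phi_t(sy)} .
$$

Summing over blocks bounds the expected loss on $S$ by $\eta^{-1}\log(\Phi_t(\varnothing)/\Phi_t(S))$.

Introduce one more independent trajectory $S_{n+1}$. Given $t$, the predictor uses only $S_{1:t}$, so we may evaluate it on $S=S_{t+1}$. We have $\Phi_t(S_{t+1})=\Phi_{t+1}(\varnothing)$ and $\Phi_0(\varnothing)=1$. Averaging over $t$ and applying Fact D.1 gives

$$
\mathbb E[-\log P^{\hat\pi}(S)]\le-\frac{\mathbb E\log\Phi_{n+1}(\varnothing)}{\eta(n+1)}
\le\mathbb E_{\pi\sim\rho}\mathbb E[-\log P^\pi(S)]+\frac{\mathrm{KL}(\rho\|\rho_0)}{\eta(n+1)} .
$$

Subtracting the entropy of $P^{\pi^\star}$ proves (2). Taking $\rho$ to be a point mass gives the finite-class bound.

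Finally, (1) is a convex combination of conditionals from the class. Hence $\hat\pi(u\mid s)\ge e^{-G}\pi(u\mid s)$ for every $\pi\in\Pi$, and the excess risk is at most $HG$. $\square$

## B Proof of Theorem 4.1 (Main Lower Bound)

### B.1 A construction shared by all lower bounds

By Fact D.2, a randomized learner can implement a sampling call as a maximization call. We therefore consider only maximization calls. Whenever we compare two runs of a learner, they use the same random choices. We extend the learner arbitrarily to transcripts that cannot occur, respecting its worst-case limits on calls and listed prefixes.

**The class.** Put $T=H-1$ and $A=\lfloor e^G/3\rfloor+1\ge2$. For $z\in[A]$, let $\nu_z$ put mass $3/4$ on $z$ and spread the rest evenly over $[A]\setminus\{z\}$. Let $\nu_\circ$ be uniform on $[A]$. Ratios between these distributions are at most $3(A-1)\le e^G$.

Given $d\ge1$, put $J=\lceil16n/d\rceil$. A trajectory consists of one *prompt* token $(i,x)\in[d]\times[J]$, followed by a *response* in $[A]^T$. We call $i$ the *group*.

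A *base policy* assigns one of $\nu_\circ,\nu_1,\dots,\nu_A$ to each $x$ and each partial response. It uses only $\nu_\circ$ for all values of $x$ except at most one, its *active prompt*. The active prompt is $x=1$ except in Section C.2.

Given base policies $(\mu^i_\xi)_{\xi\in\Xi}$ for each group, set $\Theta=\Xi^d$. The policy $\pi_\theta$ draws the prompt uniformly and then follows $\mu^i_{\theta_i}$. All policies use $\nu_\circ$ on malformed prefixes. This class satisfies Assumption 1.

We draw the pairs $(\mu^i,\theta_i^\star)$ independently across groups and set $\pi^\star=\pi_{\theta^\star}$. A lower bound on the average risk then yields a fixed instance with at least that risk.

**Misses.** Let $\mathrm{top}(q)$ be the $\lfloor A/2\rfloor$ tokens of $[A]$ with the largest probabilities under $q$, with ties broken in a fixed way. The learner *misses* at a position if the true conditional is some $\nu_z$ and its prediction $q$ has $z\notin\mathrm{top}(q)$.

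On a miss, $q(z)\le\min\{1/2,2/A\}$. Data processing and $A>e^G/3$ give

$$
\mathrm{KL}(\nu_z\|q)\ge\mathrm{KL}\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(q(z))\big)\ge\max\{1/8,\ 3G/4-2\}\ge G/24 .
$$

Let $X_i$ be the expected number of misses on a test trajectory with prompt $(i,x^\star)$, where $x^\star$ is the true active prompt of group $i$. Count zero if that group has no active prompt. The KL chain rule and $J\le17\max\{1,n/d\}$ give

$$
\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\ge\frac{G}{24dJ}\sum_{i=1}^dX_i\ge\frac G{408}\min\Big\{1,\frac dn\Big\}\cdot\frac1d\sum_{i=1}^dX_i .
\tag{3}
$$

**Two auxiliary runs.** Fix $i$, write $\xi^\star=\theta_i^\star$, and consider such a test trajectory. Form a sample $S^0$ by replacing every training response to $(i,x^\star)$ with fresh uniform tokens. Then $S^0$ is independent of $(\mu^i,\xi^\star)$. It differs from the real sample with probability at most $n/(dJ)\le1/16$.

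The *blind run* is the run of the learner on $S^0$ and the same test trajectory. A run *touches* a set $D\subsetneq\Xi$ if some call returns $\theta$ with $\theta_i\in D$. The *$D$-deleted run* has the same data as the blind run, but each call maximizes only over $\{\theta:\theta_i\notin D\}$.

**Lemma B.1 (Deletion).** *Let a response position $h$ and a set $D\subsetneq\Xi$ be determined by the instance. Suppose $z$ is uniform on $[A]$ and independent of the prediction at $h$ in the $D$-deleted run. Then the real prediction $q_h$ satisfies*

$$
\Pr\big(z\notin\mathrm{top}(q_h)\big)\ge\frac7{16}-\Pr(\text{the blind run touches }D\text{ before predicting at }h).
$$

*Proof.* In the deleted run, $z$ lies outside the top set with probability at least $1/2$. Deleting indices does not change the first maximizer unless that maximizer is deleted. By induction over calls, the blind and deleted runs therefore agree until the blind run touches $D$. The real and blind runs agree except with probability at most $1/16$. $\square$

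### B.2 The tree construction

Set

$$
m=\lceil24\Gamma\rceil,\qquad L=\lfloor T/m\rfloor,\qquad \Xi=\{0,1\}^m,\qquad d=\lfloor(\log_2M)/m\rfloor .
$$

Since $\Gamma\ge\log2$, we have $m\le26\Gamma$. The hypothesis of the theorem gives $L,d\ge1$. Thus $mL\ge H/4$, $d\ge\log M/(37\Gamma)$ and $|\Theta|\le M$.

Give each nonempty binary word $v$ of length at most $m$ an independent uniform string $z^v\in[A]^L$. Divide the first $mL$ response positions into $m$ segments of length $L$. At position $j$ of segment $t$, the base policy $\mu_\xi$ uses $\nu_z$ with $z=z_j^{\xi_{1:t}}$, regardless of earlier response tokens. It uses $\nu_\circ$ after the last segment. Draw $\xi^\star$ uniformly and independently of the strings.

**Step 1: segments that no returned policy covers.** Let $D_t=\{\xi:\xi_{1:t}=\xi^\star_{1:t}\}$. Let $E_t$ be the event that the blind run touches $D_t$ before reading the last token of segment $t$.

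Condition on $\xi^\star$, and consider the symbol $z_j^{\xi^\star_{1:t}}$. No policy that survives deletion of $D_t$ depends on this symbol. Neither does $S^0$, nor any test token before position $j$ of segment $t$. Lemma B.1 therefore applies at each position, and

$$
X_i\ge L\sum_{t=1}^m\Big(\frac7{16}-\Pr(E_t)\Big).
\tag{4}
$$

**Step 2: the number of covered segments.** Work in the blind run. Let $\mathcal F_t$ be generated by the entire class, $S^0$, the learner's random choices, $\xi^\star_{1:t}$, and the test tokens in the first $t$ segments. The remaining bits $\xi^\star_{t+1:m}$ are uniform and independent of $\mathcal F_t$.

Let $\tau_r$ be the segment containing the last token read before round $r$. Set $\tau_r=0$ if no response token has been read. Set $\tau_r=m$ if the round occurs after segment $m$ or never occurs. Round $r$ can cause $E_t$ only for $t\ge\tau_r$.

For $t<m$, the event $\{\tau_r=t\}$ belongs to $\mathcal F_t$. On that event, all answers in round $r$ are determined by $\mathcal F_t$, because no test token is read during a round. Hence, for $1\le j\le m-t$, the conditional probability that this round touches $D_{t+j}$ is at most $\min\{1,K_r2^{-j}\}$. The expected number of events caused by round $r$ is thus at most

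$$
1+\sum_{j\ge1}\min\{1,K_r2^{-j}\}\le3+\log_2K_r\le6\log K_r .
$$

Summing over rounds gives $\sum_t\Pr(E_t)\le6\Gamma\le m/4$. By (4), $X_i\ge3mL/16\ge3H/64$. Substituting into (3) proves the theorem. $\square$

### B.3 Proof of Corollary 4.2

The first statement combines Theorems 3.1 and 4.1. So does the second when $\Gamma\le H/30$.

For $\Gamma>H/30$, it remains to prove a lower bound of order $\log M/n$. Use Section B.1 with $G=\log3$, $\Xi=\{1,2\}$ and $d=\lfloor\log_2M\rfloor$. Let $\mu_\xi$ draw its first token from $\nu_\xi$ and all others uniformly, and let $\xi^\star$ be uniform. Lemma B.1 with $D=\varnothing$ gives $X_i\ge7/16$. Now apply (3). $\square$

## C Remaining Proofs for Sections 4 and 5

### C.1 Proof of Theorem 4.3

It suffices to take $G=\log3$, so that $A=2$. Put

$$
N=16Q,\qquad L=\lceil32\log(16QH)\rceil,\qquad m=\lfloor T/(2L)\rfloor,\qquad \Xi=[N]\times[m]\times[2]^{2L}.
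$$

Then $\log|\Xi|=O(\log(QH))$. Take $d=\lfloor\log M/\log|\Xi|\rfloor$. For large enough $C$, both $m$ and $d$ are at least one.

Divide the first $2mL$ response positions into blocks of length $2L$. Draw independent uniform strings $z^{a,b}\in[2]^{2L}$ for $a\in[N]$ and $b\in[m]$. Block $1$ is always *open*. At a given prefix, block $b>1$ is *open for $a$* if the second half of the preceding block differs from the second half of $z^{a,b-1}$ in at most $3L/8$ places.

The base policy $(a,\ell,y)$ has target $z^{a,b}$ in blocks $b<\ell$, target $y$ in block $\ell$, and no target afterwards. At position $j$ of an open block with target $w$, it uses $\nu_{w_j}$. Everywhere else it uses $\nu_\circ$. This policy depends on the random strings only through $z^{a,1},\dots,z^{a,\ell-1}$.

Order $\Xi$ with smaller $\ell$ first, and order $\Theta$ lexicographically. Set $\xi^\star=(a^\star,m,z^{a^\star,m})$, where $a^\star$ is uniform and independent of the strings.

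Fix a block $b$ and a position $j\le L$ in its first half. Let $D=\{(a^\star,\ell,y):\ell>b\}$. Up to its prediction at this position, the $D$-deleted run is independent of $z_j^{a^\star,b}$ and of the second halves of $z^{a^\star,b},\dots,z^{a^\star,m}$. We bound three probabilities.

*The blind run touches $D$ during training.* Its training calls are independent of $a^\star$, so this has probability at most $Q/N=1/16$.

*It first touches $D$ at test time, before this prediction.* Call a prefix *revealing* if it begins with $(i,1)$ and its next position lies in a block $b'>b$ that is open for $a^\star$. Suppose an ERM call lists no revealing prefix, and take any $\theta$ with $\theta_i\in D$. Replacing $\theta_i$ by $(a^\star,b,z^{a^\star,b})$ leaves all listed conditionals unchanged and gives an earlier index. So the call does not return $\theta$.

The first touching call must therefore list a revealing prefix, and the deleted run submits the same list. By the independence above and Fact D.3, each prefix that the deleted run lists before this prediction is revealing with probability at most $e^{-L/32}$. The total probability is at most $Qe^{-L/32}\le1/16$.

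*Block $b$ of the test trajectory is not open for $a^\star$.* In an open block, the true policy copies its target with independent errors of probability $1/4$. By Fact D.3, the next block fails to be open with probability at most $e^{-L/32}$. The total probability is at most $me^{-L/32}\le1/16$.

Lemma B.1 now gives a miss probability of at least $1/4$ at each of the $mL$ positions considered. Hence $X_i\ge mL/4\ge H/32$, and (3) proves the theorem. $\square$

### C.2 Proof of Theorem 4.4

Put $N=16Q$, $d=\lfloor\log M/\log(16nN+1)\rfloor$ and $\Xi=\{\circ\}\cup([J]\times[N])$. Since $J\le16n$, we have $|\Theta|\le M$. Put $W=\lceil512R\rceil$ and $L=\lfloor T/W\rfloor$. For large enough $C$, both $d$ and $L$ are at least one. Divide the first $WL$ response positions into $W$ windows of length $L$.

The base policy $\circ$ is uniform everywhere. Each other index $\xi=(x,a)$ receives an independent uniform window $w_\xi$ and an independent uniform string $z^\xi\in[A]^L$. Its active prompt is $x$. It uses $\nu_{z_j^\xi}$ at position $j$ of window $w_\xi$, and $\nu_\circ$ elsewhere. In each group, the true index is $\circ$ with probability $1/2$ and is otherwise uniform on $[J]\times[N]$.

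Fix $i$ and condition on $\xi^\star\ne\circ$. Write $\xi^\star=(x^\star,a^\star)$, $w^\star=w_{\xi^\star}$ and $D=\{\xi^\star\}$. Lemma B.1 applies at every position of $w^\star$.

Define the *null run* to be the blind run with the test tokens in $w^\star$ replaced by fresh uniform tokens. It has two properties.

1. It is independent of $a^\star$. It therefore touches $D$ with probability at most $Q/N=1/16$.
2. It has the law of an ordinary run conditioned on the test group being $i$ and on $\theta_i^\star=\circ$. This event has probability $1/(2d)$, and these events are disjoint for different $i$. So its expected number of test-time rounds, averaged over $i$, is at most $2R$.

Let $p_i$ be the probability that the null run has more than $32R$ test-time rounds. Markov's inequality gives $d^{-1}\sum_ip_i\le1/16$.

Now consider the deleted run. Its calls do not depend on $(w^\star,z^{\xi^\star})$ except through the test response. The average of $\nu_z$ over uniform $z$ is $\nu_\circ$. Given all other inputs to the run, the response is therefore uniform and independent of $w^\star$.

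It follows that the deleted run is independent of $w^\star$. It also has the same law as the deleted run on the null response, which equals the null run unless the null run touches $D$. So it has more than $32R$ test-time rounds with probability at most $p_i+1/16$.

Say that a round is *inside* a window if it occurs after the window's first token is read and before its last token is read. By independence, the deleted run has a round inside $w^\star$ with probability at most

$$
p_i+\frac1{16}+\frac{32R}{W}\le p_i+\frac18 .
$$

Suppose this does not happen and the null run does not touch $D$. The blind run agrees with the null run until the first token of $w^\star$ is read, so it has not touched $D$ by then. It therefore agrees with the deleted run, and it makes no call inside $w^\star$. Hence the touching probability in Lemma B.1 is at most $p_i+3/16$.

Averaged over $i$, the miss probability at each position of $w^\star$ is at least $3/16$. Removing the conditioning gives $d^{-1}\sum_iX_i\ge3L/32\ge cH/R$. Apply (3). $\square$

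### C.3 Proof of Theorem 5.1

Put $N=32Q$, $\Xi=[N]$ and $d=\lfloor\log M/\log N\rfloor$. The alphabet is large enough because $dJ+A\le16n+\log_2M+e^G$.

For each group, draw independent uniform strings $z^1,\dots,z^N\in[A]^T$. Let base policy $a$ use $\nu_{z_j^a}$ at position $j$.

Fix a group and a predictor $q\in\mathcal V$. Let $Y_{q,a}$ be its expected fraction of misses on a response from base policy $a$, given $z^a$. These variables are independent over $a$, lie in $[0,1]$, and have mean at least $1/2$. Fact D.3 and a union bound give

$$
\Pr\Big(\exists q\in\mathcal V:\ \frac1N\sum_aY_{q,a}<\frac38\Big)\le2^Qe^{-N/32}<1 .
$$

In each group, fix strings for which this event fails. This determines $\Pi$ independently of the learner.

Draw the true indices uniformly. The predictor trained on $S^0$ is independent of $\xi^\star$, so it misses an expected fraction of at least $3/8$. Thus $X_i\ge(3/8-1/16)T$, and (3) proves the theorem. $\square$

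### C.4 Proof of Theorem 5.2

Take $A=2$ and identify $[2]$ with $\{0,1\}$. Let $\mathsf C$ be the code of Fact D.4. Let $\ell$ be the least multiple of its block length that is at least $\kappa^{\lceil1/\varepsilon\rceil}$. Let $g:\{0,1\}^\kappa\to\{0,1\}^\ell$ be the generator of Fact D.5, and put $T=10\ell$.

For a seed $k$, let $w(k)$ consist of $g(k)$ followed by copies of $\mathsf C(k)$ of total length $9\ell$. Set $\Xi=\{0,1\}^\kappa\cup\{\circ\}$. Base policy $k$ uses $\nu_{w(k)_j}$ at position $j$, and base policy $\circ$ is uniform. Conditionals are computable in polynomial time, and $\log|\Pi|=d\log(2^\kappa+1)$.

**ERM is efficient.** A malformed trajectory has likelihood zero under every policy, so assume there is none. The likelihood factorizes over groups. Within a group, a seed $k$ can beat $\circ$ only if it does so on at least one response to the active prompt. If that response agrees with $w(k)$ in a fraction $\alpha$ of positions, then

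$$
\alpha\log(3/2)+(1-\alpha)\log(1/2)>0,
$$

so $\alpha>\log2/\log3>0.63$. Its agreement with some copy of $\mathsf C(k)$ then exceeds $(0.63-0.1)/0.9>0.58$.

List decoding every copy in every such response therefore finds all seeds that beat $\circ$. Comparing their likelihoods with that of $\circ$ gives an exact maximizer in polynomial time.

**Prediction is hard.** Draw the true seeds uniformly. The circuit trained on $S^0$ is independent of the seed $k$ of group $i$. The first $\ell$ response tokens equal $g(k)$ with independent bit flips.

Fix the circuit, the flips and a position $j\le\ell$. The circuit's top token at $j$ is then a polynomial-size function of $g(k)_{<j}$. For large $\kappa$, Fact D.5 shows that it is wrong with probability at least $7/16$. Hence $X_i\ge(7/16-1/16)\ell\ge cH$.

By (3), the risk is at least $cH\min\{1,d/n\}$. The theorem follows because $d\ge\log|\Pi|/\kappa\ge H^{-\varepsilon}\log|\Pi|$ for large $\kappa$. $\square$

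## D Technical Tools

**Fact D.1 (Gibbs variational inequality).** For probability measures $\rho,\rho_0$ and a nonnegative measurable function $f$, we have $-\log\mathbb E_{\rho_0}e^{-f}\le\mathbb E_\rho f+\mathrm{KL}(\rho\|\rho_0)$.

**Fact D.2 (Gumbel-max).** Let $\Theta$ be finite, and let $(\gamma_\theta)$ be independent standard Gumbel variables. The maximizer of $f(\theta)+\gamma_\theta$ has law proportional to $e^{f(\theta)}$.

**Fact D.3 (Hoeffding).** The average of $N$ independent $[0,1]$-valued variables exceeds its mean by at least $1/8$ with probability at most $e^{-N/32}$. The same bound holds for the lower tail.

**Fact D.4 (List decoding; Sudan et al., 2001).** There is a binary code for $\kappa$-bit messages with polynomial block length and polynomial-time encoding. Given any word, one can list in polynomial time all messages whose codewords agree with it in at least a $0.55$ fraction of positions.

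**Fact D.5 (Pseudorandom generators; Håstad et al., 1999).** Assume there are one-way functions secure against polynomial-size circuits. For every efficiently computable, polynomially bounded $\ell(\kappa)$, there is a polynomial-time map $g:\{0,1\}^\kappa\to\{0,1\}^{\ell(\kappa)}$ with the following property. For every polynomial $p$ and all large $\kappa$, no circuit of size $p(\kappa)$ predicts any bit of $g(k)$ from the preceding bits with probability above $9/16$, where $k$ is uniform.

## E Limitations

Our guarantees hold in expectation, and the lower bounds concern worst-case classes with large prompt alphabets. Theorem 3.1 counts posterior samples and does not bound the time needed to draw them. Theorem 5.2 shows that this distinction matters for some classes.

Theorem 4.3 uses a worst-case order for breaking ties. It does not apply to an oracle that breaks ties uniformly at random, which is itself a form of sampling.

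For average budgets, and for classes with $\log|\Pi|\ll\min\{H,\Gamma\}$, we do not determine the exact rate. In the range of Theorem 4.4, our upper and lower bounds differ by a factor $O(\log(Qn))$ when $n\ge\log M$.
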